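\documentclass[12pt]{article}
\usepackage[margin=.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
\newcommand{\Sym}{\operatorname{Sym}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Computational Lower Bound\\
for Tensor Spectral Norm Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Han, and Zhang proved that, under a low-degree conjecture for a spiked
cumulant model, polynomial-time algorithms cannot approximate the spectral
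norm of a symmetric order-$d$ tensor on $\R^p$ within a factor
$o(p^{d/4-1/2}/(\log p)^{9d/2})$. Their proof rests on two results from a
companion paper: a low-degree likelihood-ratio bound and a spectral-norm
deviation theorem for sample cumulant tensors.

We give an elementary, self-contained proof of about two pages, with the same
conjecture and the same rate, including the logarithmic factor. The sample
cumulant is replaced by the empirical Hermite tensor, and no estimation
theorem is used. Under the alternative, Chebyshev's inequality in one
direction suffices. Under the null, a one-dimensional Gaussian integral and a
net suffice. One generating function gives both the size of the signal and
the low-degree bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

The {\it spectral norm} of a symmetric tensor $\cT\in\Sym^d(\R^p)$ is
\[
\|\cT\|_s:=\max_{\|x\|_2=1}\bigl|\langle\cT,x^{\otimes d}\rangle\bigr|.
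\]
Computing it is NP-hard already for $d=3$ \citep{hillar2013}, so one looks
for efficiently computable maps $f_p$ such that
\begin{equation}\label{eq_approx}
\rho_{f,p}^{-1}\|\cT\|_s\le f_p(\cT)\le\zeta_{f,p}\|\cT\|_s,
\qquad \cT\in\Sym^d(\R^p),
\end{equation}
with $\rho_{f,p},\zeta_{f,p}\ge1$ and small {\it distortion}
$\gamma_{f,p}:=\rho_{f,p}\zeta_{f,p}$. The main lower bound of
\citet[Theorem~2]{tang2026norm} excludes, under a model-specific low-degree
conjecture, distortion $o(p^{d/4-1/2}/(\log p)^{9d/2})$.

Their proof goes through a {\it reverse detection--estimation gap}. In a
testing problem that is conjectured to be hard, the sample cumulant tensor is
close in spectral norm to the population cumulant under both hypotheses, so a
good approximation of its norm would solve the problem. This last deduction
is short. The work lies in two inputs taken from \citet{tang2026cumulant}.
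One bounds the low-degree likelihood ratio. The other controls the sample
cumulant, a nonlinear function of $d$ empirical moment tensors, uniformly
over the sphere and for non-Gaussian data. We show that the second input can
be avoided and that the first has a short direct proof.

\subsection{Main contributions}

Theorem~\ref{thm_main} is the theorem of Tang, Han, and Zhang, with unchanged
hypotheses and conclusion. Our contribution is its proof, which is simpler in
three ways.

\paragraph{One direction under the alternative.}
The test needs a tensor whose norm is large under the alternative. It does
not need that tensor to be close to a parameter. The planted direction
witnesses a large norm, so Chebyshev's inequality for one scalar average
replaces uniform concentration for non-Gaussian data.

\paragraph{One Gaussian integral under the null.}
We use the tensor whose value at a unit vector $x$ is
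$n^{-1}\sum_iH_d(\langle Y_i,x\rangle)$, where $H_d$ is the $d$th Hermite
polynomial. Under the null this is an average of i.i.d.\ centered functions
of standard normal variables. There are no set partitions and no products of
empirical moments to control. A pointwise inequality bounds the truncated
exponential moment, and a single net gives the required rate with no
logarithmic loss.

\paragraph{A product bound for the low-degree norm.}
All Hermite coefficients of the model are derivatives of one scalar function.
After the moments of the overlap are bounded, the low-degree sum factors over
the $n$ samples and is at most $(1+B/n)^n\le e^B$ for a constant $B$. No
multi-indices have to be counted. The bound holds through degree
$(\log p)^6$, although order $(\log p)^2$ is enough.

\medskip
Apart from elementary inequalities, the proof uses only the generating
function and orthogonality of Hermite polynomials, the polarization identity,
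and the volume bound for nets of the sphere.

\subsection{Related literature}

\paragraph{Hardness from planted models.}
The theorem, the conjecture, and the choice of testing family and threshold
are those of \citet{tang2026norm}, who build on \citet{tang2026cumulant}.
Planting a witness that is hard to detect, and bounding the objective only
under the null, is an established way to prove hardness of certification; see
\citet{koiran2014}, \citet{wang2016}, and \citet{bandeira2020}.
Theorem~\ref{thm_reduction} states that principle for norms.

\paragraph{Low-degree bounds.}
Expanding in Hermite polynomials and introducing two independent copies of
the signal is the standard method described by \citet{kunisky2019}. The model
is an instance of non-Gaussian component analysis \citep{diakonikolas2017}.
The closest low-degree calculations are those of \citet{dudeja2024} for that
problem, \citet{szekely2024} for the whitened model with $d=4$,
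\citet{tang2026cumulant} for general $d$, and \citet{damian2024} for
single-index models. Identity \eqref{eq_parseval} below is of the kind used
in these calculations, and empirical Hermite tensors are also familiar from
this literature.

\paragraph{Norms of random tensors.}
The rate $\sqrt{p/n}+p^{d/2}/n$ is known for empirical moment tensors.
\citet{alghattas2025} and \citet{chen2025} prove sharp dimension-free
versions by generic chaining, and \citet{tang2026cumulant} obtain the rate
for sample cumulants. The case needed here yields to two classical tools:
truncation before an exponential moment bound \citep{nagaev1979}, and a net
argument as in \citet{tomioka2014}.

\subsection{Notation}

The order $d\ge3$ is fixed, and limits are taken as $p\to\infty$. Constants,
including those in $O(\cdot)$ and $\asymp$, depend only on $d$ and on the
fixed law of the variable $W$ introduced below. The letter $G$ denotes a
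standard normal variable, and $I_{\{\cdot\}}$ is an indicator. For
$\alpha\in\mathbb Z_{\ge0}^p$ we use the usual multi-index notation
$|\alpha|$, $\alpha!$, and $t^\alpha$. The Hermite polynomials are defined by
\begin{equation}\label{eq_hermite}
e^{\langle t,y\rangle-\|t\|_2^2/2}
=\sum_\alpha H_\alpha(y)\frac{t^\alpha}{\alpha!}.
\end{equation}
Those with $|\alpha|\le D$ form an orthogonal basis of the polynomials of
degree at most $D$ under $\mathcal N(0,I_p)$, with squared norms $\alpha!$.
In one variable, $H_d$ is monic of degree $d$, has the parity of $d$, and
satisfies $\E H_d(G)=0$. For a likelihood ratio $L_p=d\PP_p/d\QQ_p$, the
projection $(L_p)_{\le D}$ is the polynomial of degree at most $D$ satisfying
$\E_{\QQ_p}[(L_p)_{\le D}\,q]=\E_{\PP_p}q$ for every polynomial $q$ of degree
at most $D$. Tests $\phi_p\in\{0,1\}$ {\it strongly distinguish} the two laws
if $\QQ_p(\phi_p=1)+\PP_p(\phi_p=0)\to0$.

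\subsection{Organization}

Section~\ref{sec:main} sets up the model, states three estimates, and deduces
the theorem. Section~\ref{sec:discussion} comments on the scope of the
argument. Appendix~\ref{sec:proofs} proves the three estimates.

\section{The Cumulant Model and a One-Sided Reduction}\label{sec:main}

\subsection{The testing family}

We recall the family of \citet[Section~2.2]{tang2026norm}. Put
\[
n=\lfloor p^{d-1}/2\rfloor,\qquad
a=\frac{p^{1/2}}{n^{1/d}(\log p)^9},\qquad
\theta=\frac{a}{1+a}.
\]
Let $W$ be a sub-Gaussian random variable, with law not depending on $p$,
whose first $d-1$ cumulants equal those of $G$ and whose $d$th cumulant
$\kappa$ is nonzero. Tang, Han, and Zhang fix a particular such law. Our
proof applies to all of them.\footnote{For an example in the style of
\citet{diakonikolas2017}, add to the standard normal density a small multiple
of the $d$th Legendre polynomial restricted to $[-1,1]$. This preserves the
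moments of orders $0,\ldots,d-1$ and changes the moment of order $d$.}

The data are $Y_1,\ldots,Y_n\in\R^p$. Under $\QQ_p$ they are i.i.d.\
$\mathcal N(0,I_p)$. Under $\PP_p$, a unit vector $u$ is drawn uniformly from
$\{\pm p^{-1/2}\}^p$, and
\[
Y_i=S_u\bigl(\sqrt a\,W_iu+Z_i\bigr),\qquad
S_u=I_p-\frac{a}{1+a+\sqrt{1+a}}\,uu^\top,
\]
where $u$, the copies $W_i$ of $W$, and the vectors
$Z_i\sim\mathcal N(0,I_p)$ are all independent. The matrix $S_u$ multiplies
$u$ by $(1+a)^{-1/2}=\sqrt{1-\theta}$ and is the identity on $u^\perp$.
Hence, given $u$,
\begin{equation}\label{eq_model}
Y_i=\sqrt\theta\,W_iu+S_uZ_i,\qquad
S_uZ_i\sim\mathcal N(0,I_p-\theta uu^\top).
\end{equation}

\begin{conjecture}[Tang, Han, and Zhang]\label{conj}
For some constant $c_d>0$ the following implication holds for this family. If
$\|(L_p)_{\le\lfloor c_d(\log p)^2\rfloor}\|_{L^2(\QQ_p)}=O(1)$, then
$\PP_p$ and $\QQ_p$ cannot be strongly distinguished by a uniform, possibly
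randomized, polynomial-time algorithm.
\end{conjecture}

\subsection{A gap for the empirical Hermite tensor}

Write $H_d(z)=\sum_{0\le j\le d/2}b_jz^{d-2j}$, where the $b_j$ are integers.
Let $\hH\in\Sym^d(\R^p)$ be the symmetrization of
$n^{-1}\sum_{i,j}b_j\,Y_i^{\otimes(d-2j)}\otimes I_p^{\otimes j}$. It can be
computed in $O(np^d)$ arithmetic operations, and
\begin{equation}\label{eq_statistic}
\langle\hH,x^{\otimes d}\rangle
=\frac1n\sum_{i=1}^nH_d(\langle Y_i,x\rangle)
\qquad\text{whenever }\|x\|_2=1.
\end{equation}
With a constant $C_d$ to be fixed in Appendix~\ref{sec:null}, define
\[
s_p=|\kappa|\,\theta^{d/2},\qquad r_p=C_d\frac{p^{d/2}}{n}.
\]
Here $s_p$ is exactly the signal level of \citet{tang2026norm}. Since
$a\to0$, we have $\theta\asymp a$, and therefore
\begin{equation}\label{eq_scales}
ns_p^2\asymp\frac{p^{d/2}}{(\log p)^{9d}},\qquad
\frac{s_p}{r_p}\asymp\frac{p^{d/4-1/2}}{(\log p)^{9d/2}}.
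\end{equation}

\begin{proposition}[Hermite tensor gap]\label{prop_gap}
The following statements hold.
\begin{enumerate}
\item[\rm(i)] $\|(L_p)_{\le D}\|_{L^2(\QQ_p)}=O(1)$, uniformly over integers
$1\le D\le(\log p)^6$.
\item[\rm(ii)] $\PP_p(\|\hH\|_s>s_p/2)\to1$.
\item[\rm(iii)] $\QQ_p(\|\hH\|_s>r_p)\le n(2/e)^{p/2}+2e^{-p}\to0$.
\end{enumerate}
\end{proposition}

The proposition does not depend on Conjecture~\ref{conj}. It is proved in
Appendix~\ref{sec:proofs}.

\subsection{The one-sided reduction}

\begin{theorem}[One-sided reduction]\label{thm_reduction}
Let $\PP_p,\QQ_p$ be any laws, let $r_p,s_p$ be any positive numbers, and let
$T_p$ be a statistic with values in a normed space such that
\[
\QQ_p(\|T_p\|\le r_p)\to1,\qquad \PP_p(\|T_p\|>s_p/2)\to1.
\]
Let $f_p$ satisfy \eqref{eq_approx} for this norm. If the tests
$\phi_p=I_{\{f_p(T_p)>s_p/(2\rho_{f,p})\}}$ do not strongly distinguish
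$\PP_p$ from $\QQ_p$, then
$\limsup_{p\to\infty}\gamma_{f,p}r_p/s_p\ge1/2$.
\end{theorem}

\begin{proof}
If the conclusion fails, then $\zeta_{f,p}r_p<s_p/(2\rho_{f,p})$ for all
large $p$, so $\|T_p\|\le r_p$ forces $\phi_p=0$. Also, $\|T_p\|>s_p/2$
always forces $\phi_p=1$. Both error probabilities therefore tend to zero.
\end{proof}

This contains the general reduction of \citet[Theorem~1]{tang2026norm}.
Indeed, if $\gamma_{f,p}r_p/s_p<1/2$, then $r_p<s_p/2$, so an estimator
within $r_p$ of a parameter of norm at least $s_p$ has norm above $s_p/2$.

\subsection{Computational lower bound}

\begin{theorem}[Tang, Han, and Zhang]\label{thm_main}
Let $d\ge3$ and suppose that Conjecture~\ref{conj} holds. Let $(f_p)$ satisfy
\eqref{eq_approx} and be computed by one deterministic polynomial-time
algorithm. Suppose that $\rho_{f,p}$, $\zeta_{f,p}$, and
$s_p/(2\rho_{f,p})$ can also be computed uniformly in polynomial time. Then
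\[
\limsup_{p\to\infty}\gamma_{f,p}\frac{(\log p)^{9d/2}}{p^{d/4-1/2}}>0.
\]
This includes lower certificates ($\zeta_{f,p}=1$) and upper certificates
($\rho_{f,p}=1$).
\end{theorem}

\begin{proof}
The tests $I_{\{f_p(\hH)>s_p/(2\rho_{f,p})\}}$ run in uniform polynomial
time. Since $c_d(\log p)^2\le(\log p)^6$ for large $p$,
Proposition~\ref{prop_gap}(i) and Conjecture~\ref{conj} show that they do not
strongly distinguish $\PP_p$ from $\QQ_p$. By parts (ii) and (iii),
Theorem~\ref{thm_reduction} applies with $T_p=\hH$ and gives
$\limsup\gamma_{f,p}r_p/s_p\ge1/2$. Now use \eqref{eq_scales}.
\end{proof}

\begin{remark}[Unknown approximation factors]
If randomized tests may draw standard normal variables, the factors and the
threshold need not be computable. Use a Monte Carlo test \citep{dwass1957}:
simulate $p$ independent data sets from $\QQ_p$, form their tensors
$\hH_1,\ldots,\hH_p$, and reject when $f_p(\hH)>\max_jf_p(\hH_j)$. By
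exchangeability, the error under $\QQ_p$ is at most $1/(p+1)$. If
$\gamma_{f,p}r_p/s_p<1/2$ for all large $p$, then under $\PP_p$, parts (ii)
and (iii) and a union bound give
$\max_jf_p(\hH_j)\le\zeta_{f,p}r_p<s_p/(2\rho_{f,p})<f_p(\hH)$ with
probability tending to one. This again contradicts Conjecture~\ref{conj}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The lower bound is the ratio of two numbers: the value of $\hH$ in the
planted direction and its spectral norm under the null. An estimation
guarantee under the alternative, while of statistical interest, plays no role
in either. We have accordingly not reproved the deviation theorem for sample
cumulants. Nor do we revisit the sparse-matrix and cut-norm results of
\citet{tang2026norm}, which rest on other models and assumptions. As in the
original, Theorem~\ref{thm_main} is conditional on Conjecture~\ref{conj}.

\appendix

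\section{Proofs}\label{sec:proofs}

Since $W$ is sub-Gaussian, the function
$\Psi(z):=\E e^{zW-z^2/2}=\sum_{k\ge0}\psi_kz^k$ is entire. The assumption on
the cumulants says that $\log\Psi(z)=\kappa z^d/d!+O(z^{d+1})$ near zero.
Thus
\begin{equation}\label{eq_psi}
\psi_0=1,\qquad \psi_1=\cdots=\psi_{d-1}=0,\qquad
\psi_d=\frac{\kappa}{d!},\qquad B:=\sum_{k\ge d}\psi_k^2<\infty.
\end{equation}
Let $\E_u$ denote expectation under $\PP_p$ given $u$. By \eqref{eq_model},
\begin{equation}\label{eq_generating}
\E_u\,e^{\langle t,Y_1\rangle-\|t\|_2^2/2}
=\E_u\,e^{\sqrt\theta\langle u,t\rangle W_1-\theta\langle u,t\rangle^2/2}
=\Psi\bigl(\sqrt\theta\,\langle u,t\rangle\bigr),\qquad t\in\R^p.
\end{equation}
The moment generating function of $Y_1$ is finite everywhere, so we may
differentiate under the expectation.

\subsection{Proof of Proposition~\ref{prop_gap}(i): the low-degree bound}

Differentiating \eqref{eq_generating} at $t=0$ and using \eqref{eq_hermite}
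gives $\E_uH_\alpha(Y_1)=k!\,\psi_k\theta^{k/2}u^\alpha$ for $|\alpha|=k$.
Let $v$ be an independent copy of $u$, and put $R=\langle u,v\rangle$. By the
multinomial theorem,
\[
\sum_{|\alpha|=k}\frac{\E_uH_\alpha(Y_1)\,\E_vH_\alpha(Y_1)}{\alpha!}
=k!\,\psi_k^2\,\theta^kR^k.
\]
The samples are i.i.d.\ given $u$. Apply Parseval's identity, write each
squared average over $u$ as an average over $(u,v)$, and group the terms by
$k_i=|\alpha_i|$:
\begin{align}
\|(L_p)_{\le D}\|_{L^2(\QQ_p)}^2
&=\sum_{|\alpha_1|+\cdots+|\alpha_n|\le D}
\left(\E_{\PP_p}\prod_{i=1}^n
\frac{H_{\alpha_i}(Y_i)}{\sqrt{\alpha_i!}}\right)^2\notag\\
&=\sum_{k_1+\cdots+k_n\le D}
\E\bigl[R^{k_1+\cdots+k_n}\bigr]
\prod_{i=1}^nk_i!\,\psi_{k_i}^2\theta^{k_i}.\label{eq_parseval}
\end{align}
The overlap $R$ is an average of $p$ independent signs. Each moment of a sign
lies between zero and the corresponding moment of $G$, so expanding the power
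gives $0\le\E R^k\le p^{-k/2}\,\E G^k\le(D/p)^{k/2}$ for $k\le D$. Also
$k_i!\le D^{k_i}$. Each term of \eqref{eq_parseval} is therefore at most
$\prod_i\psi_{k_i}^2\varepsilon^{k_i}$, where
\[
\varepsilon:=\frac{\theta D^{3/2}}{\sqrt p}
\le\frac{a(\log p)^9}{\sqrt p}=n^{-1/d}.
\]
Dropping the constraint on $k_1+\cdots+k_n$ and using \eqref{eq_psi}, we
obtain
\[
\|(L_p)_{\le D}\|_{L^2(\QQ_p)}^2
\le\Bigl(\sum_{k\ge0}\psi_k^2\,n^{-k/d}\Bigr)^n
\le\Bigl(1+\frac Bn\Bigr)^n\le e^B,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop_gap}(ii): the alternative}

Condition on $u$. Setting $t=zu$ in \eqref{eq_generating} and comparing the
coefficients of $z^d$ gives
\[
\E_uH_d(\langle Y_1,u\rangle)=\kappa\,\theta^{d/2}=\pm s_p.
\]
By \eqref{eq_model}, $\langle Y_1,u\rangle$ has the law of
$\sqrt\theta\,W+\sqrt{1-\theta}\,G$ with $W$ and $G$ independent. Its moment
of order $2d$ is at most $\E(|W|+|G|)^{2d}$, so $H_d(\langle Y_1,u\rangle)$
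has variance $O(1)$. By \eqref{eq_statistic}, Chebyshev's inequality, and
\eqref{eq_scales},
\[
\PP_p\bigl(\|\hH\|_s\le s_p/2\bigr)
\le\PP_p\bigl(|\langle\hH,u^{\otimes d}\rangle|\le s_p/2\bigr)
=O\Bigl(\frac1{ns_p^2}\Bigr)\longrightarrow0,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop_gap}(iii): the null}
\label{sec:null}

\paragraph{One direction.}
Choose $A\ge1$ with $|H_d(g)|\le A(1+g^2)^{d/2}$ for all real $g$, and put
$\lambda=(3p)^{1-d/2}/(4A)$. Then $n\lambda^2\le p$, because $n\le p^{d-1}$.
For either sign in $y=\pm\lambda H_d(g)$,
\[
e^y\,I_{\{g^2\le2p\}}\le1+y+y^2e^{(1+g^2)/4}.
\]
Indeed, if $g^2\le2p$, then $|y|\le(1+g^2)/4$, and Taylor's theorem gives
$e^y\le1+y+y^2e^{|y|}$. Otherwise the left side is zero and the right side is
at least $1+y+y^2>0$. Since $\E H_d(G)=0$, it follows that
\begin{equation}\label{eq_mgf}
\E\bigl[e^{\pm\lambda H_d(G)}I_{\{G^2\le2p\}}\bigr]\le1+K\lambda^2,
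\qquad K:=\E\bigl[H_d(G)^2e^{(1+G^2)/4}\bigr]<\infty.
\end{equation}

Let $\mathcal E$ be the event that $\|Y_i\|_2^2\le2p$ for all $i$. Under
$\QQ_p$ we have $\E e^{\|Y_i\|_2^2/4}=2^{p/2}$, so
$\QQ_p(\mathcal E^c)\le n(2/e)^{p/2}$. For a fixed unit vector $x$, the
variables $\langle Y_i,x\rangle$ are i.i.d.\ standard normal, and
$I_{\mathcal E}\le\prod_iI_{\{\langle Y_i,x\rangle^2\le2p\}}$. By
\eqref{eq_statistic}, \eqref{eq_mgf}, and Markov's inequality, for every
$C>0$,
\begin{equation}\label{eq_tail}
\QQ_p\Bigl(\mathcal E\cap
\Bigl\{|\langle\hH,x^{\otimes d}\rangle|>\frac{Cp}{\lambda n}\Bigr\}\Bigr)
\le2e^{-Cp}(1+K\lambda^2)^n\le2e^{(K-C)p}.
\end{equation}

\paragraph{All directions.}
For $\cT\in\Sym^d(\R^p)$, unit vectors $x_1,\ldots,x_d$, and independent
uniform signs $\sigma_j$, polarization gives
\[
|\langle\cT,x_1\otimes\cdots\otimes x_d\rangle|
=\frac1{d!}\Bigl|\E\Bigl[\sigma_1\cdots\sigma_d
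\Bigl\langle\cT,\Bigl(\sum_j\sigma_jx_j\Bigr)^{\otimes d}\Bigr\rangle
\Bigr]\Bigr|
\le\frac{d^d}{d!}\|\cT\|_s\le e^d\|\cT\|_s.
\]
Changing one factor at a time shows that
$x\mapsto\langle\cT,x^{\otimes d}\rangle$ is Lipschitz on the unit sphere
with constant $de^d\|\cT\|_s$. Put $\delta=1/(2de^d)$. The sphere has a
$\delta$-net $V$ with $|V|\le(3/\delta)^p$
\citep[Corollary~4.2.13]{vershynin2018}, and comparing a maximizer with its
nearest net point gives
$\|\cT\|_s\le2\max_{x\in V}|\langle\cT,x^{\otimes d}\rangle|$.

Take $C=K+\log(3/\delta)+1$ and sum \eqref{eq_tail} over $x\in V$. Outside an
event of probability at most $n(2/e)^{p/2}+2e^{-p}$,
\[
\|\hH\|_s\le\frac{2Cp}{\lambda n}=C_d\frac{p^{d/2}}n=r_p,
\]
where $C_d:=8AC\cdot3^{d/2-1}$ depends only on $d$. \qed

\end{document}
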